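\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,hmargin={2.5cm,2.5cm},vmargin={3cm,3cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{\textbf{Sharp sparsity exponents for three-dimensional non-Cartesian sampling of signals with random signs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many smooth k-space curves (shots) are needed to recover stably an $s$-sparse image on $N^3$ voxels. The support is arbitrary but fixed, the signs are random, and each shot is read continuously. Basis pursuit succeeds from $O(s^{\alpha}\ln^2N)$ random shots. Here $\alpha=5/6$ if k-space is swept by one family of curves with non-vanishing torsion, $\alpha=3/4$ for two families spanning a contact structure, and $\alpha=2/3$ for three transversal families. For $s\le N^2$, no choice of shots from these families lowers the exponent, even if the support is known and polynomial noise amplification is tolerated. No curves of bounded length go below $2/3$. We also find the optimal sampling density, up to logarithmic factors, for conical logarithmic spirals around one axis, and show that random rotations of a single logarithmic spiral attain $2/3$. The proofs replace the canonical dual frame of anisotropic compressed sensing by a dual adapted to the support.
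\end{abstract}

\section{Introduction}

In compressed sensing (CS) one observes $y=Ax+e$ with $\|e\|_2\le\eta$, where $x\in\CC^n$ is close to a vector with $s\ll n$ non-zero entries. One estimates $x$ by basis pursuit (BP):
\begin{equation}\label{BP}
\min_{z\in\CC^n,\ \|Az-y\|_2\le\eta}\|z\|_1 .
\end{equation}
For a fixed $x$, about $s\ln n$ independent Fourier samples suffice \cite{CP,FR}.

An MRI scanner, however, reads the Fourier transform along curves, and the scan time is essentially proportional to the number of these shots. The cost is highest in three dimensions, where many trajectories have been proposed. Twisted projections \cite{Bo} and cones \cite{Gu} wind around one axis. FLORET \cite{Pi} superposes several such families, called hubs. Wave encoding \cite{Bi} uses translates of a helix. It is natural to ask how many shots each geometry needs.

The available theory treats a shot as a block of rows. For isotropic blocks, support-dependent guarantees were obtained in \cite{BBW,ABB}. Under a random sign assumption, \cite{ABB} comes close to an ``oracle'' bound proportional to $\Lambda_S$, the squared norm of a block restricted to the support $S$. Non-Cartesian blocks are in general not isotropic. Anisotropic CS was developed for isolated measurements in \cite{KG,AS}. Ciuciu and Kazeykina \cite{CK} extended it to blocks, with a bound quadratic in a coherence $\Theta_S$, and raised the problem of deriving explicit optimal strategies for non-Cartesian trajectories.

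Less is known about concrete curves. For planar tomography, which corresponds to radial lines, $s$ angles suffice up to logarithms \cite{AFST}. Limits on undersampling along planar spirals are given in \cite{JNR}. One can also join independent samples by a travelling salesman path \cite{CCKW}. In three dimensions this gives a length of order $s^{2/3}$ up to logarithms, but the path is not made of prescribed smooth shots.

In this note we solve the problem of \cite{CK}, up to logarithmic factors and in its random sign model, for non-degenerate families of curves in three dimensions. The number of shots is $s^{1-1/Q}$, where $\delta^Q$ is the volume of the natural hole between the shots:
\begin{center}
\begin{tabular}{lccc}
curves through each point & hole & $Q$ & shots\\ \hline
one, with non-zero torsion & $\delta\times\delta^2\times\delta^3$ & 6 & $s^{5/6}$\\
two, spanning a contact structure & $\delta\times\delta\times\delta^2$ & 4 & $s^{3/4}$\\
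three, transversal & $\delta\times\delta\times\delta$ & 3 & $s^{2/3}$
\end{tabular}
\end{center}
The lower bounds concern stable recovery, and in the first two lines they assume $s\le N^2$. To our knowledge, no bound sublinear in $s$ was known for such trajectories.

The upper bound $s^{5/6}$ amounts to combining an oracle-type estimate with the Fourier restriction theorem for space curves \cite{Pr,Ch85,Dr}. The other two lie \emph{below} the oracle bound (Remark \ref{rem:compare}) and need two new ingredients. The first is a recovery criterion that accepts any dual frame and involves only one of the two variances in the matrix Bernstein inequality. Its proof is a matrix form of the golfing scheme of Gross \cite{Gr}. The second is a way to share the dual frame between the families. The part of the signal that is too coherent with one family has low rank along its shots, and can therefore be handed to another family. This is an operator analogue of the Loomis--Whitney inequality \cite{LW} and of its Heisenberg version \cite{FP}. The use of successive flows in its proof comes from \cite{Ch98,TW}.

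Section 2 fixes the notation, Section 3 states the main results, and Section 4 proves them. Section 5 treats centre-out trajectories and their optimal densities. The Appendix collects the classical inequalities that we use.

\section{Notation}

\paragraph{Blocks.} Let $B$ be a random linear map from $\CC^n$ to a Hilbert space, let $B_1,\dots,B_m$ be independent copies, and put $A=m^{-1/2}(B_i)_{i=1}^m$. Fix $S\subset\{1,\dots,n\}$ with $|S|=s\ge1$, and let $P_S$ be the restriction to $S$. Fix $0<\varepsilon<1$ and write $\ell=\ln(2n/\varepsilon)$.

\emph{Throughout, $\zeta=\sgn(x_S)$ is a Rademacher or Steinhaus sequence independent of $A$.} The non-zero moduli on $S$ and the entries off $S$ are arbitrary. We say that \emph{recovery holds with constant $\kappa$} if
\begin{itemize}
\item[(i)] $\|z\|_2\le\kappa\|Az\|_2$ for every $z$ supported on $S$;
\item[(ii)] whenever $\|y-Ax\|_2\le\eta$, every minimizer $x^\sharp$ of \eqref{BP} satisfies $\|x^\sharp-x\|_2\le12\|x_{S^c}\|_1+\kappa\eta$.
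\end{itemize}

A \emph{dual block} is a random linear map $R$ from $\CC^S$ to the target space of $B$, defined jointly with $B$, such that $\E[R^*B]=P_S$. It has \emph{size} $\Delta\ge1$ if
\begin{equation}\label{size}
\|R^*Bv\|_2\le\Delta\ \text{ a.s.},\qquad \E\|R^*Bv\|_2^2\le\Delta
\end{equation}
for every unit vector $v$ that is supported on $S$ or is a canonical basis vector $e_l$.

\paragraph{Trajectories.} Let $n=N^3$, let $\Omega=[-\frac12,\frac12]^3$ be the k-space, and set
\[
\hat z(\xi)=\sum_{p\in\{0,\dots,N-1\}^3}z_pe^{-2\pi ip\cdot\xi}.
\]
A \emph{hub} is a map $\gamma_i(t,u)$ from $[0,1]\times[0,1]^2$ to $\RR^3$ that extends to a smooth diffeomorphism on a neighbourhood. Its \emph{shots} are the curves $t\mapsto\gamma_i(t,u)$. On the region $U_i=\gamma_i((0,1)^3)$ we have coordinates $t_i(\xi),u_i(\xi)$ and the tangent field $X_i=\partial_t\gamma_i$. We identify a shot with the measure $\nu_{i,u}$ that is the image of $|\det D\gamma_i|\,dt$. Thus $\int\nu_{i,u}\,du$ is Lebesgue measure on $U_i$. The shot of hub $i$ through $\xi$ is denoted by $\nu_i^\xi$.

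Fix $K$ hubs. Considering only those whose regions contain $\xi$, we say that $\xi$ is
\begin{itemize}
\item of \emph{type $3$} if $X_i,X_j,X_k$ are linearly independent at $\xi$ for some $i,j,k$;
\item of \emph{type $4$} if $X_i,X_j,[X_i,X_j]$ are linearly independent at $\xi$ for some $i,j$;
\item of \emph{type $6$} if $\partial_t\gamma_i,\partial_t^2\gamma_i,\partial_t^3\gamma_i$ are linearly independent at $\xi$ for some $i$.
\end{itemize}
The random block is
\begin{equation}\label{block}
Bz=1_\Omega\hat z\in L^2(\nu_{i,u}),\qquad (i,u)\text{ uniform in }\{1,\dots,K\}\times[0,1]^2 .
\end{equation}
It satisfies $\E\|Bz\|^2\le\|z\|_2^2$, but need not be isotropic.

For a function $F$ on $\RR^3$ whose values are row vectors, $|F(\xi)|$ is the Euclidean norm and $\|F\|_\nu$ is the \emph{operator} norm of $v\mapsto Fv\in L^2(\nu)$. We write $\|F\|_{\vol}$ when $\nu$ is Lebesgue measure. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the family of trajectories, but never on $N,S,m,\varepsilon$.

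\section{Main results}

\begin{theorem}\label{upper}
Let $Q\in\{3,4,6\}$, and suppose that every point of $\Omega$ is of some type not exceeding $Q$. For the blocks \eqref{block}, any fixed $S$ and random signs, the condition
\[
m\ge C\,s^{1-1/Q}\ln^2(2n/\varepsilon)
\]
implies that recovery holds with constant $C\sqrt{s/\varepsilon}$, with probability at least $1-\varepsilon$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\mathcal G$ be a family of curves $[0,1]\to\RR^3$, and assume one of the following.
\begin{itemize}
\item[(a)] $Q=3$, $s\le N^3$, and the curves are uniformly Lipschitz.
\item[(b)] $Q=4$, $s\le N^2$, and $\mathcal G$ is bounded in $C^3$. In some open ball in $\Omega$, all curves are tangent to a fixed smooth field of planes.
\item[(c)] $Q=6$, $s\le N^2$, and $\mathcal G$ is bounded in $C^3$. In some open ball in $\Omega$, all curves are tangent to a fixed smooth field $X$, with $X$ and $(X\cdot\nabla)X$ linearly independent.
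\end{itemize}
Let $q\ge4$ be an even integer, and draw $m$ curves from $\mathcal G$ according to any joint law, where
\[
1\le m\le c\,(s/q^3)^{1-1/Q}.
\]
Then there is a deterministic $s$-sparse $z$ with $\|z\|_2=1$ such that, with probability at least $1/2$,
\begin{equation}\label{invisible}
|\hat z|\le C\sqrt s\,3^{-q}\quad\text{at every point of $\Omega$ lying on a drawn curve.}
\end{equation}
The constants do not depend on $q$.
\end{theorem}

Take $q$ to be a large multiple of $\ln N$. With fewer than $c(s/\ln^3N)^{1-1/Q}$ shots, two images on the same support and at distance $1$ then give data that agree up to any prescribed power of $1/N$. Hence no method is polynomially stable on that support, and recovery fails with every polynomial constant.

\begin{rem}
All three cases occur for helical readouts. For $ab\ne0$ consider the $K$ hubs
\[
\gamma_i(t,u)=\bigl(t,\ u_1+a\cos(bt+2\pi i/K),\ u_2+a\sin(bt+2\pi i/K)\bigr),
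\]
with the parameters rescaled so that each region contains $\Omega$. For $K=1$ the determinant of the first three derivatives is $a^2b^5$, so every point is of type $6$. For $K=2$ the tangents span the plane generated by $(1,0,0)$ and $(0,-\sin b\xi_1,\cos b\xi_1)$. Their bracket is a non-zero multiple of $(0,\cos b\xi_1,\sin b\xi_1)$, so every point is of type $4$. For $K=3$ the tangents are independent. The sharp exponents for one, two and three phases are therefore $5/6$, $3/4$ and $2/3$.
\end{rem}

\section{Proofs}

We deduce Theorem \ref{upper} from a criterion that holds for arbitrary anisotropic blocks.

\begin{prop}\label{dual}
Suppose that $B$ has a dual block $R$ of size $\Delta$ and that $m\ge C\Delta\ell^2$. Then, with probability at least $1-\varepsilon$, recovery holds with constant $C(\E\|R\|_{HS}^2/\varepsilon)^{1/2}$. Here $C$ is absolute.
\end{prop}

\begin{proof}
Let $(B_i,R_i)$ be independent copies of $(B,R)$, independent of $\zeta$, and let $L=\lceil\log_4(8s)\rceil\lesssim\ell$. Form $L$ disjoint groups of blocks, of cardinalities
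\[
k_j=\bigl\lfloor\tfrac m2(4^{-j}+L^{-1})\bigr\rfloor\ge\tfrac m4(4^{-j}+L^{-1}).
\]
Let $T_j$ be the average of $R_i^*B_i$ over the $j$-th group, and set
\[
Z_j=P_S-T_j,\qquad V_0=I_s,\qquad V_j=V_{j-1}Z_jP_S^*,\qquad T=\sum_{j=1}^LV_{j-1}T_j .
\]
Then $T=WA$, where $W$ acts on a block $i$ of group $j$ by $\sqrt m\,k_j^{-1}V_{j-1}R_i^*$. By telescoping, $TP_S^*=I_s-V_L$. Thus for every $h\in\CC^n$,
\begin{equation}\label{identity}
h_S=WAh-Th_{S^c}+V_Lh_S .
\end{equation}

We first bound the columns of $T$ and $V_L$. For a fixed $v$ as in \eqref{size}, Proposition \ref{bernstein} gives
\[
\|Z_jv\|_2\le\rho_j:=C_1\sqrt{\Delta\ell/k_j}
\]
except with probability $\varepsilon/(4nL^2)$. Given a small $c_1>0$, we take $C$ so large that $\rho_j\le\min(\frac14,c_12^j\ell^{-1/2})$ and $\Delta/k_j\le\frac1{16}$. Read the product $V_{j-1}Z_je_l$ from right to left. Each matrix acts on a vector that is independent of it, and that is either $e_l$ or supported on $S$. By a union bound, except with probability $\varepsilon/4$,
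\[
\|V_{j-1}Z_je_l\|_2\le4^{1-j}\rho_j\quad\text{for all }j,l.
\]
Since $T_je_l=-Z_je_l$ for $l\notin S$, this yields
\begin{equation}\label{columns}
\max_{l\notin S}\|Te_l\|_2\le4c_1\ell^{-1/2}\le1,\qquad\|V_L\|_{2\to2}\le\sqrt s\,4^{-L}\le\frac1{8\sqrt s}.
\end{equation}
If $c_1$ is small, Proposition \ref{hoeffding} then gives $|\langle Te_l,\zeta\rangle|\le\frac14$ for all $l\notin S$, except with probability $\varepsilon/4$.

Next we bound $W$. For $v$ supported on $S$ we have $\E\|Z_jv\|_2^2\le\|v\|_2^2/16$, and therefore $\E\|V_{j-1}v\|_2^2\le16^{1-j}\|v\|_2^2$. As $V_{j-1}$ is independent of group $j$,
\[
\E\|W^*\zeta\|^2=\E\|W\|_{HS}^2\le\sum_j\frac m{k_j}16^{1-j}\,\E\|R\|_{HS}^2\lesssim\E\|R\|_{HS}^2 .
\]
By Markov's inequality, except with probability $\varepsilon/4$, both $\|W^*\zeta\|$ and $\|W\|_{2\to2}$ are at most $w=C(\E\|R\|_{HS}^2/\varepsilon)^{1/2}$.

On these events, \eqref{identity} and \eqref{columns} imply
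\begin{align*}
\|h_S\|_2&\le2w\|Ah\|_2+2\|h_{S^c}\|_1,\\
|\langle h_S,\zeta\rangle|&\le w\|Ah\|_2+\tfrac14\|h_{S^c}\|_1+\tfrac18\|h_S\|_2\le\tfrac54w\|Ah\|_2+\tfrac12\|h_{S^c}\|_1 .
\end{align*}
The first line proves (i). If $\|x+h\|_1\le\|x\|_1$, then $\|h_{S^c}\|_1\le2\|x_{S^c}\|_1+|\langle h_S,\zeta\rangle|$. Hence $\|h_{S^c}\|_1\le4\|x_{S^c}\|_1+\frac52w\|Ah\|_2$, and
\begin{equation}\label{cone}
\|h\|_2\le12\|x_{S^c}\|_1+10w\|Ah\|_2 .
\end{equation}
For $h=x^\sharp-x$ we have $\|Ah\|_2\le2\eta$, which proves (ii) with $\kappa=20w$.
\end{proof}

\begin{rem}\label{rem:compare}
The canonical dual $R=B(\E B^*B)^{-1}P_S^*$ has size $\Theta_S^2$, so Proposition \ref{dual} contains Theorem 1 of \cite{CK}. In the isotropic case it has size $\max_l\Lambda_{S\cup\{l\}}$, the quantity in Theorem 3.8 of \cite{ABB}. Such bounds cannot go below $s^{5/6}$ for all supports, by Knapp's example. Indeed, an arc of length $\delta$ of a smooth shot lies in a box with sides of order $\delta,\delta^2,\delta^3$. If $S$ consists of the $s\asymp\delta^{-6}$ lattice points of the dual box, a modulated indicator of $S$ shows that $\|BP_S^*\|_{2\to2}^2\gtrsim\delta s\asymp s^{5/6}$ for that shot.
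\end{rem}

The next two lemmas construct a better dual. Fix a point $\xi_0$ of type $Q\in\{3,4\}$. Let $i_1,i_2,\dots$ run periodically through the three hubs (if $Q=3$) or the two hubs (if $Q=4$) in the definition of its type.

\begin{lemma}\label{zigzag}
There is a neighbourhood $U$ of $\xi_0$, contained in the regions of these hubs, with the following property. Let $(a,b,d)=(i_k,i_{k-1},i_{k-2})$ for some $k\ge3$. For every shot $\nu$ of hub $a$, every Borel function $f\ge0$ and every $\delta>0$,
\[
\int_U\int_U1_{\{|t_b(\xi')-t_b(\xi)|>\delta\}}\Bigl(\int f\,d\nu_d^{\xi'}\Bigr)d\nu_b^\xi(\xi')\,d\nu(\xi)\le C\delta^{3-Q}\int_{\RR^3}f .
\]
\end{lemma}

\begin{proof}
Put $\varphi(u)=\int f\,d\nu_{d,u}$, so that $\int\varphi\le\int f$. Write $\xi=\gamma_a(t,v)$ and $\xi'=e^{\tau X_b}\xi$, and define $\Psi_v(t,\tau)=u_d(\xi')$. If $U$ is small, then $(t,\tau,v)$ stays close to the base point, which corresponds to $\xi=\xi_0$ and $\tau=0$. The left-hand side is at most $C\iint_{|\tau|>\delta}\varphi(\Psi_v(t,\tau))\,dt\,d\tau$ over this range. It suffices to show that $\Psi_v$ is injective there for $\tau\neq0$, with Jacobian at least $c|\tau|^{Q-3}$ in absolute value.

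Let $Q=3$. At the base point the partial derivatives of $\Psi_v$ are $du_d(X_a)$ and $du_d(X_b)$. They are independent because $\ker du_d$ is spanned by $X_d$. The claim follows from the inverse function theorem applied to $(t,\tau,v)\mapsto(\Psi_v(t,\tau),v)$.

Let $Q=4$, so that $d=a$. Then $\Psi_v(t,\tau)=v+\tau Y(t,\tau,v)$ with $Y$ smooth. At $\tau=0$ we have $Y=du_a(X_b)$ and $\partial_tY=du_a([X_a,X_b])$, and these vectors are independent at the base point. Choose linear coordinates in which they are $(1,0)$ and $(0,1)$ there. Put $y_1=\tau Y_1$ and $y_2=Y_2/Y_1$. The map $(t,\tau,v)\mapsto(y_1,y_2,v)$ is a local diffeomorphism, and $\Psi_v-v=(y_1,y_1y_2)$. Finally, $(y_1,y_2)\mapsto(y_1,y_1y_2)$ is injective for $y_1\ne0$, with Jacobian of modulus $|y_1|\asymp|\tau|$.
\end{proof}

\begin{lemma}\label{split}
Let $U$ be as in Lemma \ref{zigzag}, let $E\subset U$ be a Borel set, and let $\sigma>0$. Let $F$ be a row-valued Borel function vanishing off $E$, with
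\begin{equation}\label{admissible}
\|F\|_{\vol}\le1,\qquad\sup|F|^2\le\sigma .
\end{equation}
Then $F=\sum_iH_i$, the sum running over the hubs above, where each $H_i$ vanishes off $E$ and, for every shot $\nu$ of hub $i$,
\begin{equation}\label{pieces}
\|H_i\|_\nu^2\le C\sigma^{1-1/Q},\qquad\Bigl\|\int H_i^*F\,d\nu\Bigr\|_{2\to2}\le C\sigma^{1-1/Q},\qquad\sup|H_i|^2\le C\sigma .
\end{equation}
The constant does not depend on $\sigma$ or on the length of the rows.
\end{lemma}

\begin{proof}
Call $G$ \emph{admissible} if it vanishes off $E$ and satisfies \eqref{admissible}. Keeping $F$ fixed, we show that every admissible $G$ can be written as
\begin{equation}\label{half}
G=\sum_iH_i+\tfrac12G',\qquad G'\text{ admissible},\quad H_i\text{ as in \eqref{pieces}}.
\end{equation}
The lemma follows by iterating from $G=F$ and summing a geometric series.

Let $r=\sigma^{1/Q}$ and $\lambda=\sigma^{1-1/Q}$, so that $r^{Q-1}=\lambda$ and $r\lambda=\sigma$. Let $C_0$ be such that an arc of parameter length $2\delta$ of any shot has mass at most $C_0\delta$. For $k\ge1$ put
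\[
\lambda_k=4^k\lambda,\qquad r_k=2(k+1)4^{-k}r,\qquad\theta_k=2^{-k}/10,\qquad\delta_k=\theta_k/(C_0r_k).
\]

\emph{Construction.} Starting from $G_0=G$, we define functions $G_k$, vanishing off $E$, with
\begin{equation}\label{induction}
\|G_k\|_{\vol}\le\prod_{j\le k}(1+\theta_j)\le2,\qquad\sup|G_k|^2\le(k+1)\sigma\prod_{j\le k}(1+\theta_j)^2\le2(k+1)\sigma .
\end{equation}
Given $G_{k-1}$, form the concatenated row $\Phi=(F,G_{k-1})$, which satisfies $|\Phi|^2\le r_k\lambda_k$. On a shot $\nu$ of hub $i_k$ consider the Gram matrix $\Gamma=\int\Phi^*\Phi\,d\nu$. Let $\Gamma^+$ be its inverse on the eigenspaces with eigenvalue greater than $\lambda_k$, and zero on the others. The kernel
\[
\Pi_k(\xi,\xi')=\Phi(\xi)\Gamma^+\Phi(\xi')^*
\]
is Borel, vanishes off $E\times E$, and defines an orthogonal projection $\Pi_k$ of $L^2(\nu)$. Since $\Gamma^+\Gamma\Gamma^+=\Gamma^+$ and $\|\Gamma^+\|_{2\to2}\le1/\lambda_k$,
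\begin{equation}\label{kernel}
|\Pi_k(\xi,\xi')|\le r_k,\qquad\int|\Pi_k(\xi,\xi')|^2d\nu(\xi')\le r_k .
\end{equation}
Moreover $\Pi_k\Phi=\Phi\,1_{(\lambda_k,\infty)}(\Gamma)$, which gives
\begin{equation}\label{light}
|\Pi_k\Phi|\le|\Phi|\ \text{ pointwise},\qquad\|(I-\Pi_k)\Phi\|_\nu^2\le\lambda_k .
\end{equation}

Split $\Pi_k=\Pi_k^{\rm near}+\Pi_k^{\rm far}$ by restricting the kernel to $|t_{i_k}(\xi)-t_{i_k}(\xi')|\le\delta_k$ and to the complement. By \eqref{kernel} and Schur's test, $\Pi_k^{\rm near}$ has norm at most $\theta_k$, both on $L^2(\nu)$ and for the supremum norm. We let these operators act on all shots of hub $i_k$ at once. Integrating over the shots shows that their $L^2$ bounds also hold for Lebesgue measure. Define
\[
D_k=(I-\Pi_k)G_{k-1},\qquad J_k=\Pi_k^{\rm near}G_{k-1},\qquad G_k=\Pi_k^{\rm far}G_{k-1}.
\]
Then $G_{k-1}=D_k+J_k+G_k$. Also $\|G_k\|_{\vol}\le(1+\theta_k)\|G_{k-1}\|_{\vol}$ and $\sup|G_k|\le(1+\theta_k)\sup|\Phi|$. This proves \eqref{induction}.

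\emph{Estimate along the next hub.} Let $k\ge3$ and $(a,b,d)=(i_k,i_{k-1},i_{k-2})$. Let $\nu$ be a shot of hub $a$, let $g$ be a unit vector of $L^2(\nu)$, and let $v$ be a unit column vector. Then
\[
\int\bar g\,G_{k-1}v\,d\nu=\iiint\bar g(\xi)\,\Pi^{\rm far}_{k-1}(\xi,\xi')\,\Pi^{\rm far}_{k-2}(\xi',\xi'')\,G_{k-2}(\xi'')v\ d\nu_d^{\xi'}(\xi'')\,d\nu_b^\xi(\xi')\,d\nu(\xi).
\]
By \eqref{kernel}, the squared modulus of the product of the first three factors has integral at most $r_{k-1}r_{k-2}$. The Cauchy--Schwarz inequality and Lemma \ref{zigzag}, with $f=|G_{k-2}v|^2$, give
\begin{equation}\label{key}
\|G_{k-1}\|_\nu^2\le Cr_{k-1}r_{k-2}\,\delta_{k-1}^{3-Q}\le C8^{-k}\lambda .
\end{equation}
Indeed, the middle term is $O(k^216^{-k}r^2)$ if $Q=3$, and $O(k^332^{-k}r^3)$ if $Q=4$.

\emph{Summation.} Let $\nu$ be a shot of hub $i_k$. Using \eqref{light} for $k\le2$ and \eqref{key} for $k\ge3$, we get $\|D_k\|_\nu^2\le C8^{-k}\lambda$. Since $\Pi_kD_k=0$, \eqref{light} also gives
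\[
\Bigl\|\int D_k^*F\,d\nu\Bigr\|_{2\to2}\le\|D_k\|_\nu\,\|(I-\Pi_k)F\|_\nu\le C2^{-k/2}\lambda .
\]
For $k\ge3$, \eqref{kernel} and \eqref{key} bound both $|G_k|^2$ and $|\Pi_kG_{k-1}|^2$ by $Cr_k8^{-k}\lambda\le C8^{-k}\sigma$. Hence $G_k\to0$ uniformly, and $|D_k|^2\le C8^{-k}\sigma$ for all $k$. It follows that the functions $H_i=\sum_{k:\,i_k=i}D_k$ satisfy \eqref{pieces}, and that $G-\sum_iH_i=\sum_kJ_k$. Finally, by \eqref{induction},
\[
\sum_k\|J_k\|_{\vol}\le2\sum_k\theta_k\le\tfrac12,\qquad\sum_k\sup|J_k|\le\sum_k\theta_k\sqrt{2k\sigma}\le\tfrac12\sqrt\sigma .
\]
This proves \eqref{half}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $F(\xi)=1_\Omega(\xi)(e^{-2\pi ip\cdot\xi})_{p\in S}$. Then $\|F\|_{\vol}=1$ and $|F|^2\le s$.

Near a point of type $3$ or $4$, Lemma \ref{split} splits $1_EF$, with $\sigma=s$. Near a point of type $6$, we assign all of $1_EF$ to the hub with non-zero torsion. Proposition \ref{restriction} then gives \eqref{pieces} with $Q=6$. By compactness, $\Omega$ has a finite Borel partition into such sets $E$, depending only on the hubs. Summing over it, we obtain $F=\sum_{i=1}^KH_i$, where $H_i$ vanishes off $U_i\cap\Omega$ and satisfies \eqref{pieces} with $\sigma=s$.

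For a shot of hub $i$ define $Rv=KH_iv$. This is a dual block, because
\[
\E[R^*Bz]=\sum_i\int H_i^*\hat z\,d\xi=\int_\Omega F^*\hat z\,d\xi=P_Sz .
\]
By \eqref{pieces}, both $\|R\|_{2\to2}^2$ and $\|R^*BP_S^*\|_{2\to2}$ are $O(s^{1-1/Q})$, and $\|R\|_{HS}^2\lesssim s$. Since $\|Be_l\|\lesssim1$ and $\E\|Bv\|^2\le\|v\|_2^2$, the dual block has size $Cs^{1-1/Q}$. Proposition \ref{dual} concludes the proof.
\end{proof}

\begin{rem}
Finitely many samples per shot suffice. Property (i) and inequality \eqref{cone} persist, with doubled constants, for any $\tilde A$ such that $\|Ah\|_2\le\|\tilde Ah\|_2+\|h\|_2/(2\kappa)$. As $\hat h$ has Lipschitz constant $O(N^{5/2}\|h\|_2)$, this covers Riemann sums with step $c/(\kappa N^{5/2})$. We do not optimise this step.
\end{rem}

\begin{proof}[Proof of Theorem \ref{lower}]
We find a hole between the curves and place a wave packet in it.

\emph{The hole.} Let $O$ be a small ball whose closure lies in the interior of $\Omega$ and, in cases (b) and (c), in the given ball. For $\xi$ near $O$ define a matrix $M(\xi)$ by its columns:
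\[
\text{(a) }\ \delta I,\qquad\text{(b) }\ (\delta X,\ \delta X',\ \delta^2X\times X'),\qquad\text{(c) }\ (\delta X,\ \delta^2X',\ \delta^3X\times X').
\]
In (b), $X,X'$ is a smooth basis of the plane field. In (c), $X'=(X\cdot\nabla)X$. The parallelepiped $\mathcal P(\xi)=M(\xi)[-1,1]^3$ has volume $\asymp\delta^Q$. We take $\delta\le\delta_0$, with $\delta_0$ small.

Suppose that $\xi'-\xi\in C\mathcal P(\xi)$. We claim that $M(\xi)^{-1}M(\xi')$ is bounded. In (b) the columns change by $O(\delta^2)$, and $\mathcal P(\xi)$ contains a ball of radius $c\delta^2$. In (c) we have $\xi'-\xi=aX(\xi)+O(\delta^2)$ with $|a|\lesssim\delta$. Therefore
\[
\delta X(\xi')=\delta X(\xi)+\delta aX'(\xi)+O(\delta^3),\qquad\delta^2X'(\xi')=\delta^2X'(\xi)+O(\delta^3),
\]
which proves the claim. The determinants are comparable, so the inverse matrix is bounded too. Thus $\mathcal P(\xi)$ and $\mathcal P(\xi')$ are each contained in a constant multiple of the other.

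Fix $\gamma\in\mathcal G$ and a parameter interval of length at most $\delta$. Consider the pairs $(t,\xi)$ with $t$ in this interval, $\xi\in O$ and $\gamma(t)\in\xi+\mathcal P(\xi)$. If there are any, fix one such parameter $t_0$. For every such pair, Taylor's formula (the Lipschitz bound in case (a)) gives $\gamma(t)-\gamma(t_0)\in C\mathcal P(\gamma(t_0))$. Applying the comparison twice, we get $\xi\in\gamma(t_0)+C\mathcal P(\gamma(t_0))$. Summing over $O(1/\delta)$ intervals,
\[
\bigl|\{\xi\in O:\ \gamma\text{ meets }\xi+\mathcal P(\xi)\}\bigr|\le C\delta^{Q-1}.
\]
By Fubini's theorem there is a deterministic $\xi_0\in O$ such that $\xi_0+\mathcal P(\xi_0)$ meets a drawn curve with probability at most $C_2m\delta^{Q-1}$. Choose $\delta$ so that this equals $1/2$, enlarging $C_2$ to ensure $\delta\le\delta_0$.

\emph{The wave packet.} Write $M=M(\xi_0)$. Let $g$ be the density of $M^{-T}(Y_1+\dots+Y_q)$, where the $Y_j$ are independent and uniform on $[-\frac12,\frac12]^3$. With $\sinc t=\sin(\pi t)/(\pi t)$, its Fourier transform is
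\[
\hat g(\xi)=\prod_{j=1}^3\sinc^q\bigl((M^{-1}\xi)_j\bigr)\ge0 .
\]
Outside $M[-1,1]^3$, one of the three sinc values has modulus at most $1/\pi$. Since $\|M\|\lesssim1$, we obtain $\hat g(\xi)\le C\pi^{-q}(1+|\xi|)^{-4}$ there.

Put $z_p=g(p)e^{2\pi ip\cdot\xi_0}$. Poisson summation gives $\hat z(\xi)=\sum_{k\in\ZZ^3}\hat g(\xi-\xi_0+k)$. Hence $\|z\|_1\ge\hat z(\xi_0)\ge1$. As the hole lies in the interior of $\Omega$, we also have $|\hat z|\le C3^{-q}$ on the rest of $\Omega$.

The support of $g$ is convex and contains a ball of radius $c$, so it has at most $Cq^3/|\det M|\asymp q^3\delta^{-Q}$ lattice points. Its diameter is at most $Cq\|M^{-1}\|$. This is $O((q^3\delta^{-Q})^{1/3})$ in (a), and $O((q^3\delta^{-Q})^{1/2})$ in (b) and (c). If the constant $c$ of the theorem is small, then $q^3\delta^{-Q}$ is at most a small multiple of $s$. So $z$ is $s$-sparse and a translate of it fits in the grid. Since $\|z\|_2\ge s^{-1/2}$, normalising gives \eqref{invisible}.
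\end{proof}

\section{Optimal sampling strategies}

We now consider shots issuing from the centre of k-space, where they do not form a hub. Let $\Rot(v)$ be the rotation about $v$ through the angle $|v|$. For $\omega\in\RR^3$ and $u$ in the unit sphere $\mathbb S^2$, define the conical logarithmic spiral
\[
\gamma_{\omega,u}(t)=e^t\Rot(t\omega)u,\qquad t\le0 .
\]
It has bounded length and is an integral curve of $\xi+\omega\times\xi$. For fixed $\omega$ we have $d\xi=e^{3t}\,dt\,du$. As before, a shot is read only inside $\Omega$. One axis $\omega$ gives a scale-invariant idealisation of twisted projections and cones, and several axes give an idealisation of FLORET.

\paragraph{One axis.} Let $\omega=(0,0,\beta)$ with $\beta\ne0$, and write $u_\perp=(u_1,u_2)$. For $k\in\ZZ$ let $\mathcal Z_k$ be the zone $\{u\in\mathbb S^2:2^k\le u_3/|u_\perp|<2^{k+1}\}$, and let $a_k$ be its area. The lower hemisphere is symmetric.

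\begin{prop}\label{cones}
\begin{itemize}
\item[(a)] Draw $u$ with density
\[
\pi(u)\ \propto\ |u_\perp|^{-1/3}\,|u_3|^{-1/6}
\]
with respect to area, and equip the shot with the measure $\pi(u)^{-1}e^{3t}dt$. If $m\ge Cs^{5/6}\ell^2$, recovery holds with constant $C\sqrt{s/\varepsilon}$, with probability at least $1-\varepsilon$.
\item[(b)] Let $s\le N$ and let $q\ge4$ be even. Draw the directions according to any joint law, and let $m_k$ be the expected number in $\mathcal Z_k$. If $1+m_k\le c(sa_k/q^3)^{5/6}$ for some $k$, then the conclusion of Theorem \ref{lower} holds.
\end{itemize}
\end{prop}

The density in (a) gives mass $\asymp a_k^{5/6}$ to $\mathcal Z_k$. By (b), it is therefore optimal up to logarithmic factors \emph{in every zone separately}. Uniformly drawn directions lose the whole gain: applying (b) with $a_k$ a large multiple of $q^3/s$ shows that they require $m\gtrsim s/q^3$.

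\begin{proof}
(a) Here $\E B^*B=I$, and $\|Be_l\|\lesssim1$ because $\pi\gtrsim1$. For $j\ge0$, the arc $-j-1\le t\le-j$ is the image under $L=e^{-j}\operatorname{diag}(|u_\perp|,|u_\perp|,u_3)$ of a curve
\[
e^t\bigl(\cos(\beta t+\phi),\ \sin(\beta t+\phi),\ 1\bigr),\qquad-1\le t\le0 .
\]
These curves form a compact family. Their first three derivatives are independent, since the exponents $1$ and $1\pm i\beta$ are distinct and non-zero. Proposition \ref{restriction} gives
\[
\|BP_S^*\|_{2\to2}^2\lesssim\pi(u)^{-1}\sum_{j\ge0}e^{-3j}\bigl(e^{-3j}|u_\perp|^2|u_3|\bigr)^{-1/6}s^{5/6}\lesssim s^{5/6}.
\]
Thus $R=BP_S^*$ is a dual block of size $Cs^{5/6}$ with $\E\|R\|_{HS}^2=s$, and Proposition \ref{dual} applies.

(b) Let $L=\operatorname{diag}(1,1,2^k)$ if $k\le0$, and $L=\operatorname{diag}(2^{-k},2^{-k},1)$ if $k>0$. Then $\det L\asymp a_k$. The map $L$ commutes with the flow, sends the interior of $\Omega$ into itself, and sends the cone over $\mathcal Z_0$ onto the cone over $\mathcal Z_k$.

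Pull the shots back by $L$. Construct the hole as in case (c) of Theorem \ref{lower}, with $O$ well inside the cone over $\mathcal Z_0$. Only shots with directions in $\mathcal Z_k$ can meet it, so we may take $\delta^{-5}\asymp1+m_k$. Now build the wave packet with $L\xi_0$ and $LM$ in place of $\xi_0$ and $M$. Its support has cardinality and diameter $O(q^3/(a_k\delta^6))$, which is less than $s$ if $c$ is small.
\end{proof}

\paragraph{Several axes.} Here we can treat any sparsifying system. Let $(\varphi_p)_{p=1}^n$ be bounded Borel functions, orthonormal in $L^2(\Omega)$, and now let $\hat z=\sum_pz_p\varphi_p$. For $j\ge0$ define the shell $\mathcal A_j=\{e^{-j-1}\le|\xi|<e^{-j}\}$ and the quantities
\[
\mu_j(p)=\sup_{\xi\in\mathcal A_j\cap\Omega}|\xi|^3|\varphi_p(\xi)|^2,\qquad\mu=\max_p\sum_j\mu_j(p),\qquad\sigma_j=\sum_{p\in S}\mu_j(p).
\]

\begin{prop}\label{rotations}
Draw each shot in one of the following ways, and equip it with the measure $e^{3t}dt$.
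\begin{itemize}
\item[(a)] Take $\gamma_{\omega,u}$, with $\omega$ uniform in a fixed finite set not contained in an affine plane, and $u$ independent and uniform in $\mathbb S^2$.
\item[(b)] Apply a uniform random rotation to one fixed spiral $\gamma_{\omega,u}$ with $\omega\times u\ne0$. The spiral may be planar.
\end{itemize}
If $m\ge C\bigl(\mu+\sum_j\sigma_j^{2/3}\bigr)\ell^2$, then recovery holds with constant $C\sqrt{\mu s/\varepsilon}$, with probability at least $1-\varepsilon$.
\end{prop}

For voxels, $\mu\asymp1$ and $\sigma_j\le e^{-3j}s$. Hence $Cs^{2/3}\ell^2$ shots suffice, and by Theorem \ref{lower}(a) this exponent is optimal among all shots of bounded length. For Meyer wavelets with spectrum in $\Omega$ and $s_j$ active coefficients at level $j$, the condition becomes $m\gtrsim\ell^2\sum_js_j^{2/3}$. Three orthogonal axes, each used with both senses of rotation, satisfy the hypothesis of (a).

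\begin{proof}
We first work in one shell. Let $F$ vanish off $\mathcal A_0$ and satisfy \eqref{admissible}. We claim that there is a function $H$ on the part of the random shot $\nu$ lying in $\mathcal A_0$ that satisfies \eqref{pieces} with $Q=3$ and
\begin{equation}\label{reproduce}
\E\int H^*f\,d\nu=\int F^*f\,d\xi\quad\text{for all bounded Borel }f .
\end{equation}

In case (a), the differences $(\omega-\omega')\times\xi$ span $\xi^\perp$, so the fields $\xi+\omega\times\xi$ span $\RR^3$ at every $\xi\ne0$. Charts of $\mathbb S^2$ provide finitely many hubs for which every point of $\overline{\mathcal A_0}$ is of type $3$. On each shot, the hub measure is $e^{3t}dt$ times a constant $\asymp1$. Apply Lemma \ref{split} on a finite partition of $\mathcal A_0$ and add the pieces belonging to the same $\omega$. Multiplying by $4\pi$ times the number of axes gives $H$.

In case (b), let $\gamma$ be the fixed spiral, extended to all $t\in\RR$. Its tangent makes a constant angle in $(0,\pi/2)$ with the radius. The tangents at $\xi$ of its rotated copies through $\xi$ thus form a circular cone, which contains three independent vectors. Rotating each of the three corresponding copies about axes in $\xi^\perp$ produces a hub near $\xi$. So finitely many hubs of the form $\gamma_i(t,v)=g_i(v)\gamma(t)$, with $g_i(v)\in SO(3)$ and $t$ in a short interval, make every point of $\overline{\mathcal A_0}$ of type $3$.

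For each $h\in SO(3)$, split $F\circ h=\sum_iH_i^h$ by Lemma \ref{split} on a fixed finite partition. The construction is Borel in $h$. On the shot $g\gamma$ define
\[
H(g\gamma(t))=e^{-3t}\sum_i\int H_i^{\,gg_i(v)^{-1}}\bigl(\gamma_i(t,v)\bigr)\,|\det D\gamma_i(t,v)|\,dv,
\]
where the $i$-th term is zero for $t$ outside the interval of hub $i$. For $h=gg_i(v)^{-1}$ we have $h\gamma_i(t,v)=g\gamma(t)$, so the bounds \eqref{pieces} pass to $H$ by the triangle inequality. For fixed $i$ and $v$, this $h$ is uniformly distributed. The left-hand side of \eqref{reproduce} is therefore
\[
\E_h\sum_i\int(H_i^h)^*(f\circ h)\,d\xi=\int F^*f\,d\xi .
\]
This proves the claim.

Now let $F=1_\Omega(\varphi_p)_{p\in S}$. In both cases the dilated shot $t\mapsto e^j\gamma(t-j)$ has the same law as the random shot $\gamma$. The dilation $f\mapsto e^{-3j/2}f(e^{-j}\,\cdot)$ preserves $L^2$ norms, both in $\RR^3$ and along shots. The claim therefore applies to $1_{\mathcal A_j}F$, with $\sigma=e^3\sigma_j$.

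The resulting functions have disjoint supports. By \eqref{reproduce}, their sum defines a dual block $R$, and
\[
\|R\|_{2\to2}^2+\|R^*BP_S^*\|_{2\to2}\lesssim\sum_j\sigma_j^{2/3},\qquad\|R\|_{HS}^2\lesssim\sum_j\sigma_j\le\mu s .
\]
Moreover $\|Be_l\|^2\le\mu$ and $\E\|Bv\|^2=\|v\|_2^2/(4\pi)$. In particular $\mu\gtrsim1$. Hence $R$ has size $C(\mu+\sum_j\sigma_j^{2/3})$, and Proposition \ref{dual} applies.
\end{proof}

\section{Conclusion}

For a fixed support and random signs, the number of shots needed by a non-degenerate three-dimensional acquisition depends on how its curves meet at a point. One, two and three families give the exponents $5/6$, $3/4$ and $2/3$, and further families do not lower the exponent. The gain from overlapping families is invisible to coherence bounds, and appears once the dual frame is adapted to the support. We do not know whether the exponents $3/4$ and $2/3$ persist, for general hubs, with deterministic signs or uniformly over all supports. Gradient constraints and receive coils are not modelled here.

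\section*{Appendix}

\begin{prop}[Bernstein inequality in Hilbert space \cite{Pin}]\label{bernstein}
Let $Y_i$ be independent centred vectors in a Hilbert space, with $\|Y_i\|\le b$ a.s.\ and $\sum_i\E\|Y_i\|^2\le V$. Then for $t>0$,
\[
\PP\Bigl(\Bigl\|\sum_iY_i\Bigr\|\ge t\Bigr)\le2\exp\Bigl(-\frac{t^2/2}{V+bt/3}\Bigr).
\]
\end{prop}

\begin{prop}[Hoeffding inequality \cite{FR}]\label{hoeffding}
For a Rademacher or Steinhaus sequence $\zeta$, a vector $a\in\CC^s$ and $t>0$,
\[
\PP\bigl(|\langle a,\zeta\rangle|>t\|a\|_2\bigr)\le4e^{-t^2/4}.
\]
\end{prop}

\begin{prop}[Restriction to space curves \cite{Pr,Ch85,Dr}]\label{restriction}
Let $\gamma$ range over a compact subset of $C^4([0,1],\RR^3)$ on which $\det(\gamma',\gamma'',\gamma''')$ never vanishes. For every invertible diagonal matrix $L$ with $\|L\|\le1$ and every $s$-sparse $z$ on $\ZZ^3$,
\[
\int_0^1\Bigl|\sum_pz_pe^{-2\pi ip\cdot L\gamma(t)}\Bigr|^2dt\le C|\det L|^{-1/6}s^{5/6}\|z\|_2^2 .
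\]
\end{prop}

\begin{proof}
We recall the classical argument, to exhibit the uniformity. By divided differences, we may work on an interval $I$ so short that
\[
\det\bigl(\gamma'(t_1),\gamma'(t_2),\gamma'(t_3)\bigr)\Big/\prod_{i<j}(t_j-t_i)
\]
has constant sign and modulus $\asymp1$.

The map $(t_i)\mapsto\sum_i\gamma(t_i)$ is then injective on ordered triples. Indeed, two triples with the same image give $\int_I\chi\gamma'=0$, where $\chi(t)=\sum_i(1_{t\le t_i}-1_{t\le t_i'})$ changes sign at most twice. Choose $a<b$ in $I$ such that $\chi(t)(t-a)(t-b)$ does not change sign. Applying $\det(\gamma'(a),\gamma'(b),\cdot\,)$ to the integral shows that $\chi=0$.

Let $\mathcal Eg(y)=\int_Ig(t)e^{2\pi iy\cdot\gamma(t)}dt$. Change variables in $(\mathcal Eg)^3$, and apply in turn the Hausdorff--Young, Loomis--Whitney and Hardy--Littlewood--Sobolev inequalities:
\[
\|\mathcal Eg\|_{12}^4\lesssim\int_{I^3}\prod_{i<j}\frac{|g(t_i)g(t_j)|^{2/3}}{|t_i-t_j|^{1/3}}\le\Bigl(\int_{I^2}\frac{|g(t)g(t')|^{4/3}}{|t-t'|^{2/3}}\Bigr)^{3/2}\lesssim\|g\|_2^4 .
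\]
For a fixed Schwartz function $\psi$ we have $\mathcal Eg=\mathcal Eg*\psi$, and hence $|\mathcal Eg|^{12}\lesssim|\mathcal Eg|^{12}*|\psi|$. Also $\sum_p|\psi(Lp-y)|\lesssim|\det L|^{-1}$ uniformly in $y$. Therefore
\[
\bigl\|(\mathcal Eg(Lp))_p\bigr\|_{12}\lesssim|\det L|^{-1/12}\|g\|_2 .
\]
Duality and the inequality $\|z\|_{12/11}\le s^{5/12}\|z\|_2$ finish the proof.
\end{proof}

\end{document}
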